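# How Small a Community Can Be Counted in a Weighted Degree-Corrected Stochastic Block Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted degree-corrected stochastic block model of Liu and Li specifies only the mean and variance of each edge weight. We ask how small a community can be in this model and still be counted, and whether the absence of a likelihood changes the answer. For networks with several large communities and further communities of sizes $n^{\gamma_k}$, we find a sharp phase transition, governed by an explicit exponent $\Gamma_k$ for each community. If every $\Gamma_k$ is positive, one polynomial-time procedure selects the number of communities consistently, without knowing any parameter, the variance function or the edge distributions. If some $\Gamma_k$ is negative, no procedure does so, even when the edges are known to be Bernoulli or Poisson. For a single small community, the critical size is $n^{1/2}$ at diverging sublogarithmic degrees, and its exponent decreases to zero across the logarithmic regime. To our knowledge, the transition is new for unweighted networks as well.

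## 1 INTRODUCTION

Most methods of community detection take the number of communities $K$ as an input, and there is a large literature on selecting it from the data. For weighted networks, a credible likelihood is seldom available. Liu and Li [2024] therefore introduced a weighted degree-corrected stochastic block model (DCSBM) that prescribes two moments only. Their procedure scales the adjacency matrix and compares its eigenvalues with $2$. They prove consistency when the degrees are at least of order $\log^6 n$, the weights satisfy a Bernstein condition, and every community contains a fixed fraction of the $n$ nodes.

They expect that the last condition can be relaxed. We ask where the limit lies: *what is the smallest community that can be counted, and is it larger when only two moments are modeled?*

The eigenvalues of the mean adjacency matrix $M$ suggest a pessimistic answer. Suppose the degrees are of order $d$, the connectivity matrix of the $K_0$ large communities is nonsingular, and the remaining communities contain $s$ nodes in total. Taking a Schur complement writes $M$ as a matrix of rank $K_0$ plus an $s\times s$ block with entries $O(d/n)$. Hence $|\lambda_{K_0+1}(M)|=O(sd/n)$. This is below the noise level $\sqrt d$ unless $s\gtrsim n/\sqrt d$.

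We show that the true limit is polynomially smaller at logarithmic degrees. A node can be recognized by how it divides its weight among the large communities, so a small community is a sparse component in a mixture of such patterns. Sort the nodes into cells with the same observed pattern. One expects a community to be visible if it contributes much more than $\sqrt{|F|}$ nodes to some cell $F$.

The two-moment model puts two obstacles in the way. First, it does not determine the expected size of a cell, even to polynomial order, so there is no null value with which to compare $|F|$. We therefore use the cells only to group nodes. From separate edges we build a moment matrix for each cell. Placed side by side, these matrices have a conditional mean of rank at most $K$, whatever the edge distributions are. Singular values can then be tested sequentially.

Second, the edge distributions might be arranged to hide a community better than Poisson weights do. We prove that they cannot. The divergence that governs the problem is an average of $\chi^2$-divergences, and each of these is bounded below in terms of two moments, with equality in the Poisson case.

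### 1.1 Related Work

Methods for selecting $K$ in unweighted networks include those of Lei [2016], Le and Levina [2022], Jin et al. [2023a], Zhang and Amini [2023], Cerqueira and Baptistão [2026] and Wu et al. [2026]. Jin et al. [2023a] obtain a worst-case phase transition in terms of $|\lambda_K(M)|/\sqrt{\lambda_1(M)}$. In our setting this ratio can vanish polynomially while $K$ remains estimable. Splitting the nodes and summing rows over estimated classes, as we do below, also appears in Zhang and Amini [2023].

The closest work on small communities is Jin et al. [2023b], who test for a small community in a degree-corrected network with *one* large community. See also Arias-Castro and Verzelen [2014] and Bogerd et al. [2021]. With one large community, degree correction absorbs the outward connections of the small one, so only its internal edges are informative. We treat the complementary case in which the outward connections are informative. The communities we count may have no internal edge at all.

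Our boundary is a relative of those for sparse mixtures with a specified null distribution [Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014; Arias-Castro and Wang, 2015]. Mukherjee and Sen [2021] derive such boundaries for sparse degree corrections in block models. Here the null is itself a mixture, whose component laws are unknown and vary from node to node.

Counting mixture components by the rank of a moment matrix goes back at least to Lindsay [1989]. Tensor products of independent views are used by Allman et al. [2009], Anandkumar et al. [2014] and Vandermeulen and Scott [2019]. Nishiyama [2021] showed that two-point laws minimize the $\alpha$-divergences of orders in $[-1,2]$ under mean and variance constraints. Lemma A.3 is an analogue for many Poisson intensities at once.

### 1.2 Organization of the Paper

Section 2 describes the model and Section 3 the procedure. Section 4 states the main results, and Section 5 evaluates the threshold in examples. Section 6 discusses limitations. All proofs of the main results are in the appendices.

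## 2 WEIGHTED DEGREE-CORRECTED STOCHASTIC BLOCK MODELS

Let $A$ be a symmetric $n\times n$ matrix with zero diagonal and independent nonnegative entries above the diagonal. The nodes form communities $\mathcal N_1,\dots,\mathcal N_K$ of sizes $n_1,\dots,n_K$, and $\phi(i)$ denotes the community of node $i$. For $i\ne j$,

$$
\mathbb E A_{ij}=M_{ij},\qquad M_{ij}:=\rho\,\tau_i\tau_jB_{\phi(i)\phi(j)} .
$$

Here $B$ is symmetric with positive entries and unit diagonal, $\rho=\rho_n$ sets the density, and $\sqrt\rho\,\tau_i$ are the degree parameters. We put $d=n\rho$. We define $M_{ii}$ by the same formula, so that $M$ has rank at most $K$.

Liu and Li assume $\operatorname{var}(A_{ij})=\nu(M_{ij})$ for a known function $\nu$. We need only that, for a constant $\kappa>0$ and uniformly in $i,j$,

$$
\operatorname{var}(A_{ij})\le(\kappa+o(1))M_{ij}. \tag{1}
$$

In a sparse network one can take $\kappa=\nu'(0)$. For the Bernoulli and Poisson families, and for binomial and negative binomial families with a fixed size parameter, this is $1$. The edge distributions are otherwise arbitrary, and they may depend on $i$, $j$ and $n$.

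We write "whp" for "with probability tending to one", and $\sigma_m(\cdot)$ for the $m$-th largest singular value. Constants $c,C>0$ do not depend on $n$.

## 3 METHODOLOGY

The only input is $A$. All random choices below are made independently, and ties and degenerate cases are resolved arbitrarily. Let $L=\lceil\log\log n\rceil$.

### 3.1 Splitting and Pilot Clustering

**Step 1 (splitting).** Put each node in the *probe set* $\mathcal P$ with probability $1/\log n$, and let $\mathcal V$ be the complement. Split $\mathcal V$ into $\mathcal V_0,\dots,\mathcal V_{2L}$ by sending each node to each of $\mathcal V_1,\dots,\mathcal V_{2L}$ with probability $1/\log n$, and to $\mathcal V_0$ otherwise.

Let $\hat d$ be $n$ times the average weight of the pairs inside $\mathcal P$. These pairs are not used again. If $\hat d>\log^2n$, retain each remaining weight with probability $\log^2n/\hat d$, set it to zero otherwise, and reset $\hat d=\log^2n$.

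**Step 2 (pilot classes).** Let $h=\hat d^{1/3}$ and $J=\lceil\log(2+\hat d)\rceil$. Form a graph on $\mathcal V$ by joining $i$ and $j$ with probability $\min(A_{ij}/h,1)$. Delete all edges at nodes of degree above $Jh^2$, and call the resulting adjacency matrix $G'$. Let $\widehat M$ be a best rank-$J$ approximation of $hG'$.

Draw $J$ *anchors* uniformly from $\mathcal V$. Assign each node of $\mathcal V$ to the anchor whose row of $\widehat M$ makes the smallest angle with its own. This gives classes $\mathcal C_1,\dots,\mathcal C_J$.

### 3.2 Cells and the Spectral Statistic

**Step 3 (cells).** Let $\mathcal Z=\{1/L,2/L,\dots,L\}$. For $i\in\mathcal P$ and $j\in\mathcal V_0$, round $\min(A_{ij},L)$ at random to a neighboring point of $\{0\}\cup\mathcal Z$, preserving its conditional mean. Call the result $\bar A_{ij}$. The histogram of probe $i$ is

$$
X_i(c,z)=\#\{j\in\mathcal C_c\cap\mathcal V_0:\bar A_{ij}=z\}+\xi_i(c,z),\qquad c\le J,\ z\in\mathcal Z .
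$$

The $\xi_i(c,z)$ are independent Poisson$(1)$ variables, added to keep every mean away from zero. Partition $\mathcal P$ into *cells*, placing two probes in the same cell when their histograms agree.

**Step 4 (moment matrices).** For $i\in\mathcal P$ and $1\le r\le 2L$, define $Z_i^{(r)}\in\mathbb R^J$ from the unrounded weights by

$$
Z_i^{(r)}(c)=\sum_{j\in\mathcal C_c\cap\mathcal V_r}A_{ij}.
$$

Put $Y_i=Z_i^{(1)}\otimes\cdots\otimes Z_i^{(L)}$ and $Y_i'=Z_i^{(L+1)}\otimes\cdots\otimes Z_i^{(2L)}$. For each cell $F$, let

$$
S_F=|F|^{-1/2}\sum_{i\in F}Y_iY_i'^{\top}.
$$

Place these matrices side by side to form $S$. The test statistic and the estimator are

$$
T_{n,m}=\sigma_{m+1}(S),\qquad \widehat K=\min\{m\ge1:\ T_{n,m}\le e^{\sqrt{\log n}}\}.
$$

Since $J=O(L)$ and $J^L=n^{o(1)}$, the procedure runs in polynomial time.

## 4 MAIN RESULTS

### 4.1 Assumptions

**Assumption 1.** Condition (1) holds, $K$ and $B$ are fixed, and for some $1\le K_0\le K$ the following hold.

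- **[Heterogeneity]** $\tau_i\in I_{\phi(i)}$ for fixed compact intervals $I_1,\dots,I_K\subset(0,\infty)$, which may be single points.
- **[Large communities]** For $a\le K_0$, $n^{-1}\sum_{j\in\mathcal N_a}\tau_j\to w_a>0$. We put $\gamma_a=1$.
- **[Small communities]** For $k>K_0$, $n_k=n^{\gamma_k+o(1)}$ with $0<\gamma_k<1$.
- **[Distinct patterns]** No two of the $K$ vectors $(B_{k1},\dots,B_{kK_0})$ are proportional.
- **[Sparseness]** $\rho=O(1)$, $d\to\infty$, and $d/(\kappa\log n)\to b\in[0,\infty]$.

We call $(B,I,w,\gamma,\kappa,b)$ the *specification*. When $K_0\ge2$, the patterns are distinct for generic $B$.

For a probability vector $\alpha$ and positive numbers $x$ and $y=(y_l)$, define

$$
g_\alpha(x;y)=\frac{x^2}{\prod_l y_l^{\alpha_l}}-2x+\sum_l\alpha_ly_l .
$$

For a probability vector $\alpha$ on $\{1,\dots,K\}$ and $t\in I_1\times\cdots\times I_K$, let

$$
G_k(\alpha,t)=\sum_{a\le K_0}w_a\,g_\alpha\big(t_kB_{ka};\,(t_lB_{la})_{l\le K}\big).
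$$

The **visibility exponent** of community $k$ is

$$
\boxed{\ \Gamma_k=\min_{\alpha,\,t}\Big\{2\gamma_k-\sum_{l}\alpha_l\gamma_l+b\,G_k(\alpha,t)\Big\}.\ } \tag{2}
$$

For $b=\infty$ we take the limit as $b\to\infty$.

Writing $\bar y=\prod_l y_l^{\alpha_l}$, we have $g_\alpha(x;y)=(x-\bar y)^2/\bar y+(\sum_l\alpha_ly_l-\bar y)$. Thus $G_k\ge0$. Because the patterns are distinct, $G_k$ vanishes exactly when $\alpha_k=1$. By compactness, $\Gamma_k$ is nondecreasing in $b$, from $2\gamma_k-1$ at $b=0$ to $\gamma_k$ at $b=\infty$. In particular, large communities have $\Gamma_k=1$.

### 4.2 Consistency

Order the exponents as $\Gamma_{(1)}\ge\dots\ge\Gamma_{(K)}$.

**Theorem 4.1 (Null Case).** *Under Assumption 1, $T_{n,K}\le\exp(L^5)$ whp.*

**Theorem 4.2 (Underfitting Case).** *Under Assumption 1, suppose $m<K$ and $\Gamma_{(m+1)}>0$. Then for every $\varepsilon>0$, whp,*

$$
T_{n,m}\ge n^{\Gamma_{(m+1)}/2-\varepsilon}.
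$$

The stopping threshold lies between these bounds for large $n$. Hence, whp,

$$
\#\{k:\Gamma_k>0\}\le\widehat K\le K .
$$

So **$\widehat K$ is consistent whenever $\min_k\Gamma_k>0$.**

### 4.3 Impossibility

**Theorem 4.3 (Converse).** *Suppose Assumption 1 holds for some sequence of parameters, and $\Gamma_k<0$ for some $k$. Keep $\rho$, and let the variables $A_{ij}/\kappa$ be all Poisson or all Bernoulli. Let $\widetilde K$ be any estimator, possibly depending on the specification, on $\rho$ and on the edge family. Then there are two sequences of parameters $(\phi,\tau)$ satisfying Assumption 1, one with the given specification and one with community $k$ deleted from it, whose laws satisfy*

$$
\mathbb P_K(\widetilde K=K)+\mathbb P_{K-1}(\widetilde K=K-1)\le1+o(1).
$$

The whole two-moment class therefore has the same threshold as its Bernoulli and Poisson submodels.

The converse persists if one insists on $\operatorname{var}(A_{ij})=\nu(M_{ij})$ exactly, where $\nu(\mu)/\mu\to\kappa$ as $\mu\to0$. In the Poisson construction, replace $\kappa$ by the infimum of $\nu(\mu)/\mu$ over the range of possible means, which tends to $\kappa$. Then, with probability $n^{-3}$, replace each weight by a nonnegative variable with the same mean and a suitably large variance. The replacement costs at most $1/n$ in total variation.

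## 5 EXAMPLES

**Degrees far from $\log n$.** If $1\ll d\ll\log n$, then $\Gamma_k=2\gamma_k-1$. The critical size is $n^{1/2}$, regardless of $B$. If $d\gg\log n$, every community of polynomial size is counted. By passing to subsequences, this case includes all networks covered by the consistency theorems of Liu and Li [2024].

**A community between two others.** Take two equal large communities with $B_{12}=\beta<1$. Add one community of size $n^\gamma$ with $B_{13}=B_{23}=r$, and let all $I_k=\{1\}$. By convexity and symmetry, the minimum in (2) is attained at some $\alpha=(s/2,s/2,1-s)$. The critical value of $\gamma$ is therefore

$$
\gamma^*=\max_{0\le s\le1}\frac{s-b\left[r^{1+s}\beta^{-s/2}-(1+s)r+s(1+\beta)/2\right]}{1+s}.
$$

The bracket is convex in $s$ and vanishes at $0$. Hence $\gamma^*=0$ exactly when

$$
b\left[r\log(r/\sqrt\beta)-r+(1+\beta)/2\right]\ge1 .
$$

For $r=\sqrt\beta$ the formula reduces to

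$$
\gamma^*=\tfrac12(1-E)_+,\qquad E=\tfrac b2(1-\sqrt\beta)^2 .
$$

The critical exponent reaches zero at $E=1$, the exact recovery threshold for the two large communities [Abbe et al., 2016]. At $E=1/2$, a community of $n^{0.26}$ nodes can be counted and one of $n^{0.24}$ nodes cannot. In the Bernoulli model, whp neither contains an internal edge.

## 6 DISCUSSION

Apart from the boundary case $\min_k\Gamma_k=0$, formula (2) decides when the number of communities can be selected under Assumption 1. Compared with knowing that the edges are Bernoulli or Poisson, knowing only the form of two moments costs nothing in the exponent of the community size.

Three limitations remain. First, the tuning sequences were chosen for the asymptotic proofs, and we make no claim about performance at moderate $n$. Second, although the edge distributions are free, the argument uses the block form of the mean exactly. Third, we exclude communities whose patterns are proportional. That case leads to the planted subgraph problems of Jin et al. [2023b].

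## APPENDIX A. SUPPORTING LEMMAS

We first account for Step 1. By Chebyshev's inequality, whp $\hat d\asymp d$ and

$$
|\mathcal N_k\cap\mathcal P|=n^{\gamma_k+o(1)}\quad\text{for all }k. \tag{3}
$$

Condition on $\mathcal P$ and the weights inside it, on this event. Thinning can then occur only if $b=\infty$. Thinning with probability $p$ gives independent weights with means $pM_{ij}$ and variances at most $p\,\mathbb EA_{ij}^2\le CpM_{ij}$. The thinned network satisfies Assumption 1 with a larger $\kappa$, with $d\asymp\log^2n$, and with the same exponents $\Gamma_k=\gamma_k$. In analyzing the procedure we may therefore assume

$$
\hat d\asymp d\le C\log^2n,\qquad \mathbb EA_{ij}^2\le(\kappa+o(1))M_{ij}. \tag{4}
$$

**Lemma A.1 (Le et al. [2017], Theorem 1.1).** *Let $G$ be the adjacency matrix of a graph on $N$ nodes with independent edges of probabilities $p_{ij}$, and let $d_*=N\max p_{ij}$. With probability at least $1-1/N$, the following holds. Whenever $G'$ is obtained by reducing the weights of edges incident to a set of at most $10N/d_*$ nodes, and $G'$ has maximal degree $d'$, we have $\|G'-\mathbb EG\|\le C(\sqrt{d_*}+\sqrt{d'})$.*

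For $a\le K_0$, let $\widehat{\mathcal N}_a$ be the union of the classes whose anchors lie in $\mathcal N_a$. These unions are used only in the analysis. Put $u_{ka}=w_aB_{ka}$ and $u_k=(u_{ka})_{a\le K_0}$.

**Lemma A.2.** *Whp, all anchors lie in large communities and each large community contains an anchor. Moreover, uniformly in $k\le K$, $a\le K_0$ and $r$,*

$$
\sum_{j\in\widehat{\mathcal N}_a\cap\mathcal V_r}\tau_jB_{k\phi(j)}=(u_{ka}+o(1))\times\begin{cases}n,&r=0,\\ n/\log n,&1\le r\le2L.\end{cases} \tag{5}
$$

*Proof.* Let $G$ be the graph of Step 2 before deletion. Since $\mathbb E(A_{ij}-h)_+\le\mathbb EA_{ij}^2/h$, we have $h\,\mathbb EG_{ij}=M_{ij}(1+O(1/h))$ for $i\neq j$. Thus $d_*\asymp h^2$. By Chebyshev's inequality, a given degree exceeds $Jh^2$ with probability $O(J^{-2}h^{-2})$. Since $J\to\infty$, whp at most $10|\mathcal V|/d_*$ degrees do so.

Let $M_{\mathcal V}$ be the restriction of $M$ to $\mathcal V\times\mathcal V$. Lemma A.1 gives, whp,

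$$
\|hG'-M_{\mathcal V}\|\le C(\sqrt J\,h^2+d/h+\rho)\le C\sqrt J\,d^{2/3}.
$$

For $J\ge K$, the matrix $\widehat M-M_{\mathcal V}$ has at most twice this norm and has rank at most $2J$. Hence $\|\widehat M-M_{\mathcal V}\|_F^2\le CJ^2d^{4/3}$.

Call a node *accurate* if its row has squared error at most $d^{5/3}/n$. At most $CnJ^2d^{-1/3}$ nodes are inaccurate. Small communities contain at most $n^{1-c}$ nodes in total. Since $J^3d^{-1/3}+Jn^{-c}\to0$, whp all anchors are accurate and lie in large communities. Since $J\to\infty$, whp each large community has an anchor.

Rows of $M_{\mathcal V}$ have squared norm of order $d^2/n$, so accurate rows have angular error $o(1)$. True rows from one community are parallel. True rows from different communities make angles bounded away from zero, because the patterns are distinct. Therefore every accurate node of a large community $\mathcal N_a$ belongs to $\widehat{\mathcal N}_a$, and

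$$
\sum_{j\in\widehat{\mathcal N}_a}\tau_jB_{k\phi(j)}=n(u_{ka}+o(1)).
$$

The split of $\mathcal V$ is independent of the classes. Hoeffding's inequality and a union bound now give (5). ∎

The next lemma shows that Poisson weights are least favorable. Its constant does not depend on the number of intensities or on the set of weights.

**Lemma A.3.** *Let $\mathcal I$ and $\mathcal Z\subset(0,\infty)$ be finite, and let $0\le\varepsilon\le1$. For $j\in\mathcal I$, let $\Lambda_j:\mathcal Z\to(0,\infty)$ and $v_j\in[c,1/c]$ satisfy*

$$
\Big|\sum_zz\Lambda_j(z)-dv_j\Big|\le\varepsilon d,\qquad\sum_zz^2\Lambda_j(z)\le\kappa d(v_j+\varepsilon).
$$

*Then for every $i\in\mathcal I$ and every probability vector $\alpha$ on $\mathcal I$,*

$$
\sum_zg_\alpha\big(\Lambda_i(z);(\Lambda_j(z))_j\big)\ge\frac d\kappa\Big[g_\alpha\big(v_i;(v_j)_j\big)-C\varepsilon\Big],
$$

*where $C$ depends only on $c$.*

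*Proof.* Let $D$ have the Dirichlet distribution with parameter $\alpha$, with $D_j=0$ when $\alpha_j=0$. For a positive vector $y$, write $y_D=\sum_jD_jy_j$. Then $\mathbb Ey_D=\sum_j\alpha_jy_j$, and

$$
\mathbb E[1/y_D]=\prod_jy_j^{-\alpha_j}.
$$

The latter identity is classical [Carlson, 1977]. To verify it, let $W$ be an independent standard exponential variable. The $WD_j$ are independent Gamma$(\alpha_j)$ variables, and both sides equal $\mathbb E\exp\{-W(y_D-1)\}$. It follows that

$$
g_\alpha(x;y)=\mathbb E\,\frac{(x-y_D)^2}{y_D}. \tag{6}
$$

For each value of $D$, the Cauchy–Schwarz inequality gives

$$
\sum_z\frac{(\Lambda_i(z)-\Lambda_D(z))^2}{\Lambda_D(z)}
\ge\frac{\big(\sum_zz(\Lambda_i(z)-\Lambda_D(z))\big)^2}{\sum_zz^2\Lambda_D(z)}
\ge\frac d\kappa\cdot\frac{(|v_i-v_D|-2\varepsilon)_+^2}{v_D+\varepsilon}.
$$

The last fraction is at least $(v_i-v_D)^2/v_D-C\varepsilon$. Take expectations and apply (6) on both sides. ∎

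**Lemma A.4.** *Let $\mathcal I$ and $\Omega$ be finite and let $R\ge2$. For $j\in\mathcal I$, let $c_j\in\mathbb R$, and let $P_j$ be the mass function of independent Poisson variables with means $\Lambda_j\in[1,R]^\Omega$. Fix $i\in\mathcal I$. Suppose that every probability vector $\alpha$ on $\mathcal I$ satisfies*

$$
2c_i-\sum_j\alpha_jc_j+\sum_{\omega\in\Omega}g_\alpha\big(\Lambda_i(\omega);(\Lambda_j(\omega))_j\big)\ge\Delta. \tag{7}
$$

*Then there is an integer vector $x\in[0,R^2]^\Omega$ such that, with $C$ an absolute constant,*

$$
\big(e^{c_i}P_i(x)\big)^2\ge e^{\Delta-C|\Omega|\log R}\;e^{c_j}P_j(x)\qquad\text{for all }j\in\mathcal I .
$$

*Proof.* For $q\in[0,R^2]^\Omega$, put

$$
\ell_j(q)=c_j+\sum_\omega\big(q_\omega\log\Lambda_j(\omega)-\Lambda_j(\omega)-q_\omega\log q_\omega+q_\omega\big).
$$

The function $2\ell_i(q)-\sum_j\alpha_j\ell_j(q)$ is continuous, concave in $q$ and affine in $\alpha$. For fixed $\alpha$ it is maximized at $q_\omega=\Lambda_i(\omega)^2/\prod_j\Lambda_j(\omega)^{\alpha_j}\le R^2$, where it equals the left side of (7). By the minimax theorem, a single $q$ satisfies $2\ell_i(q)-\ell_j(q)\ge\Delta$ for all $j$.

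Let $x=\lfloor q\rfloor$ coordinatewise. Stirling's formula gives $|c_j+\log P_j(x)-\ell_j(q)|\le C|\Omega|\log R$ for all $j$, which proves the claim. ∎

Finally, we measure how strongly community $k$ is represented in the cells by

$$
H_k=\sum_{\text{cells }F}\frac{|F\cap\mathcal N_k|^2}{|F|}.
$$

**Lemma A.5 (Enrichment Property).** *If $\Gamma_k>0$, then $H_k\ge n^{\Gamma_k-o(1)}$ whp.*

The proof is in Appendix C.

## APPENDIX B. PROOFS OF THE MAIN RESULTS

### B.1 Proof of Theorem 4.1

Let $\mathcal F$ be generated by the split, by $\hat d$, and by everything used in Steps 2 and 3. Given $\mathcal F$, the vectors $Z_i^{(r)}$ for $i\in\mathcal P$ and $1\le r\le2L$ are independent, since they use disjoint sets of unrevealed edges. Their conditional means are $\tau_iz^{(r)}_{\phi(i)}$, where

$$
z_k^{(r)}(c)=\rho\sum_{j\in\mathcal C_c\cap\mathcal V_r}\tau_jB_{k\phi(j)}.
$$

Let $V$ and $V'$ be the matrices whose $k$-th columns are $\bigotimes_{r\le L}z_k^{(r)}$ and $\bigotimes_{r>L}z_k^{(r)}$, for $k\le K$. Then

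$$
\mathbb E[S_F\mid\mathcal F]=|F|^{-1/2}\,VD_FV'^{\top},\qquad D_F=\operatorname{diag}\Big(\sum_{i\in F\cap\mathcal N_k}\tau_i^{2L}\Big)_{k\le K}. \tag{8}
$$

Hence $\bar S=\mathbb E[S\mid\mathcal F]$ has rank at most $K$.

Next we count the cells. We have $\mathbb P(\bar A_{ij}\ne0)\le LM_{ij}$, so a probe has $O(L\log^2n)$ nonzero rounded weights in expectation. By Chernoff's inequality, whp every coordinate of every histogram is at most $\log^3n$. The number of cells is then at most

$$
(1+\log^3n)^{JL^2}=e^{O(L^4)}.
$$

By (4), $\mathbb E[\|Z_i^{(r)}\|^2\mid\mathcal F]\le C(d+d^2)\le C\log^4n$. Conditional independence gives, for each cell,

$$
\mathbb E\big[\|S_F-\mathbb E[S_F\mid\mathcal F]\|_F^2\;\big|\;\mathcal F\big]\le(C\log^4n)^{2L}=e^{O(L^2)}.
$$

Summing over cells and applying Markov's inequality, we obtain

$$
\|S-\bar S\|\le e^{L^5}\quad\text{whp}. \tag{9}
$$

Weyl's inequality completes the proof. ∎

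### B.2 Proof of Theorem 4.2

We first show that, on the event of Lemma A.2,

$$
\sigma_K(V),\ \sigma_K(V')\ge e^{-CL^2}. \tag{10}
$$

Let $\Pi:\mathbb R^J\to\mathbb R^{K_0}$ add the coordinates whose anchors lie in the same community. Then $\|\Pi\|\le\sqrt J$, and (5) gives

$$
\Pi z_k^{(r)}=\frac{d}{\log n}\,(u_k+o(1)).
$$

Fix $k$ and take $n$ so large that $L\ge K$. The vectors $u_l$ are pairwise nonproportional. We can therefore choose unit vectors $f_1,\dots,f_L\in\mathbb R^{K_0}$ such that

- $\langle f_r,\Pi z_k^{(r)}\rangle\ge c/\log n$ for all $r\le L$;
- $\langle f_r,\Pi z_r^{(r)}\rangle=0$ for all $r\le K$ with $r\ne k$.

The vector $\bigotimes_{r\le L}\Pi^\top f_r$ has norm at most $J^{L/2}$. It is orthogonal to every column of $V$ except the $k$-th, with which its inner product is at least $(c/\log n)^L$. Thus $\|Vx\|\ge e^{-CL^2}|x_k|$ for every $x\in\mathbb R^K$ and every $k$. This proves (10) for $V$, and the same argument applies to $V'$.

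Let $\tau_*=\min\bigcup_kI_k$. By (8),

$$
\bar S\bar S^\top\succeq\sigma_K(V')^2\,V\Big(\sum_F\frac{D_F^2}{|F|}\Big)V^\top\succeq\sigma_K(V')^2\,\tau_*^{4L}\;V\operatorname{diag}(H_1,\dots,H_K)V^\top .
$$

By (10), $\sigma_{m+1}(\bar S)^2$ is at least $n^{-o(1)}$ times the $(m+1)$-th largest of the $H_k$. Lemma A.5 bounds that number below by $n^{\Gamma_{(m+1)}-o(1)}$ whp. The theorem follows from (9) and Weyl's inequality. ∎

### B.3 Proof of Theorem 4.3

Since $\Gamma_k<0$, we have $b<\infty$ and $\gamma_k<1/2$. Let $(\alpha,t)$ attain the minimum in (2). We construct two priors whose network laws are at total variation distance $o(1)$.

**The priors.** Start from a sequence satisfying Assumption 1. Choose a set $\mathcal H$ of $N=\lfloor n/\log^2n\rfloor$ nodes containing all small communities, and keep the parameters outside $\mathcal H$. Inside $\mathcal H$ we redraw the labels, giving a node with label $l$ the parameter $t_l$.

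Define a probability vector $p$ as follows. Put $p_k=0$, put $p_l=n^{\gamma_l}/N$ for the other small communities, and divide the remaining mass equally among the large ones. Let

$$
\epsilon=n^{\gamma_k}/N,\qquad p'=(1-\epsilon)p+\epsilon\,\delta_k .
$$

The labels in $\mathcal H$ are i.i.d. from $p$ under $\mathbb P_0$, and i.i.d. from $p'$ under $\mathbb P_1$.

Whp each small community of positive prior mass has size within a factor $2$ of $n^{\gamma_l}$. Since $N=o(n)$, the limits $w_a$ are unchanged. Such configurations satisfy Assumption 1 with the two required specifications. It therefore suffices to show that the laws of $A$ under $\mathbb P_0$ and $\mathbb P_1$ are at distance $o(1)$. We can then select, for each $n$ and each prior, such a configuration on which $\widetilde K$ is least likely to be correct.

The edges with both ends outside $\mathcal H$ have the same law under both priors and are independent of the rest, so we ignore them.

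**Edges leaving $\mathcal H$.** For $i\in\mathcal H$, let $O_i=(A_{ij}/\kappa)_{j\notin\mathcal H}$. Let $P_l$ be its mass function when $i$ has label $l$. Its coordinates then have means $\mu_{lj}=\rho t_l\tau_jB_{l\phi(j)}/\kappa$. Direct summation gives

$$
\sum_x\frac{P_k(x)^2}{\prod_lP_l(x)^{\alpha_l}}=\exp\Big\{\sum_{j\notin\mathcal H}g_\alpha\big(\mu_{kj};(\mu_{lj})_l\big)+O(n\rho^2)\Big\}=n^{bG_k(\alpha,t)+o(1)}.
$$

The term $O(n\rho^2)$ is needed only in the Bernoulli case.

Put $\bar P=\sum_lp_lP_l$ and $Q=\sum_lp_l'P_l$. We have $Q\ge\prod_l(p'_lP_l)^{\alpha_l}$ and $Np'_l=n^{\gamma_l+o(1)}$ for every $l$. Consequently

$$
\chi:=N\sum_x\frac{(\epsilon P_k(x))^2}{Q(x)}\le n^{2\gamma_k-\sum_l\alpha_l\gamma_l+bG_k(\alpha,t)+o(1)}=n^{\Gamma_k+o(1)}\to0. \tag{11}
$$

Also $Q-\bar P=\epsilon(P_k-\bar P)$, $Q\ge(1-\epsilon)\bar P$ and $N\epsilon^2\le\chi$. Hence, for large $n$,

$$
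N\sum_x\frac{(Q(x)-\bar P(x))^2}{Q(x)}\le\chi+\frac{N\epsilon^2}{1-\epsilon}\le3\chi .
$$

By tensorization of the $\chi^2$-divergence, the two laws $\bar P^{\otimes N}$ and $Q^{\otimes N}$ of $O=(O_i)$ are at distance $o(1)$.

**Edges inside $\mathcal H$.** Let $U$ be the set of nodes with label $k$, which is empty under $\mathbb P_0$. We reveal auxiliary labels $\zeta_i$ for $i\in\mathcal H$. For $i\notin U$, $\zeta_i$ is the true label. For $i\in U$, draw $\zeta_i=l$ with probability $p_lP_l(O_i)/\bar P(O_i)$.

The conditional law of $\zeta$ given $O$ is the same under both priors. So the laws of $(O,\zeta)$ are still at distance $o(1)$. Under $\mathbb P_1$ and given $(O,\zeta)$, nodes belong to $U$ independently with probabilities

$$
\eta_i=\epsilon P_k(O_i)/Q(O_i).
$$

By (11), $\mathbb E_1\sum_i\eta_i^2=\chi\to0$.

Fix $(O,\zeta)$. Let $\mathbb Q_U$ be the law of the edges inside $\mathcal H$ when the nodes of $U$ have label $k$ and the others have labels $\zeta$. The conditional law of these edges is $\mathbb Q_\varnothing$ under $\mathbb P_0$, and $\mathbb E_U\mathbb Q_U$ under $\mathbb P_1$. Write $\mathcal L_U=d\mathbb Q_U/d\mathbb Q_\varnothing$.

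The expectation $\mathbb E_{\mathbb Q_\varnothing}[\mathcal L_U\mathcal L_{U'}]$ is a product over pairs of nodes. Suppose $A_{ij}/\kappa$ has means $\mu,\mu',\mu''$ under $\mathbb Q_\varnothing,\mathbb Q_U,\mathbb Q_{U'}$. The pair contributes

$$
\exp\Big\{\frac{(\mu'-\mu)(\mu''-\mu)}{\mu}\Big\}\quad\text{or}\quad1+\frac{(\mu'-\mu)(\mu''-\mu)}{\mu(1-\mu)}
$$

in the Poisson or Bernoulli case, respectively. This factor is at most $e^{C\rho}$, and it equals $1$ unless the pair meets both $U$ and $U'$. There are at most $N|U\cap U'|+|U||U'|$ such pairs.

Let $s=2n^{\gamma_k}$, and put

$$
\delta=\mathbb P_1(|U|>s\mid O,\zeta),\qquad \mathcal L=\mathbb E_U\big[\mathcal L_U\mathbf 1\{|U|\le s\}\big].
$$

Then $\mathbb E_{\mathbb Q_\varnothing}\mathcal L=1-\delta$. Since $\rho N\to0$, for large $n$,

$$
\mathbb E_{\mathbb Q_\varnothing}\mathcal L^2\le e^{C\rho s^2}\prod_i\big(1+\eta_i^2(e^{C\rho N}-1)\big)\le\exp\Big\{C\rho s^2+\sum_i\eta_i^2\Big\}.
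$$

Here $\rho s^2\to0$ because $\gamma_k<1/2$. Both $\delta$ and $\sum_i\eta_i^2$ tend to zero in $\mathbb P_1$-probability. Hence so does $\mathbb E_{\mathbb Q_\varnothing}(\mathcal L-1)^2$.

The distance between the two conditional laws is at most $\delta+\mathbb E_{\mathbb Q_\varnothing}|\mathcal L-1|$, and it is also at most $1$. Its $\mathbb P_1$-expectation therefore tends to zero. Together with the bound for $(O,\zeta)$, this proves the theorem. ∎

## APPENDIX C. PROOF OF THE ENRICHMENT PROPERTY

Condition on the split, on $\hat d$ and on Step 2, on the event where (3), (4) and Lemma A.2 hold. The histograms of the probes are then independent. All $o(1)$ terms below are uniform over the probes.

### C.1 Poisson Approximation

Let $\Omega=\{1,\dots,K_0\}\times\mathcal Z$. Define $\widetilde X_i\in\mathbb N^\Omega$ by adding the coordinates of $X_i$ over the classes that make up each $\widehat{\mathcal N}_a$. Its mean is

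$$
\Lambda_i(a,z)=J_a+\sum_{j\in\widehat{\mathcal N}_a\cap\mathcal V_0}\mathbb P(\bar A_{ij}=z),
$$

where $J_a\in[1,J]$ is the number of anchors in $\mathcal N_a$. Thus $\Lambda_i\in[1,R]^\Omega$ with $R=\log^3n$. Let $P_i$ be the product Poisson law with these means.

Each edge $(i,j)$ contributes either zero or a coordinate vector, the latter with probability $p_{ij}\le LM_{ij}$. Replacing this contribution by a Poisson vector with the same mean costs at most $p_{ij}^2$ in total variation. We can therefore couple the $\widetilde X_i$ with independent vectors $X_i^*\sim P_i$ so that

$$
\mathbb E\,\#\{i\in\mathcal P:\widetilde X_i\ne X_i^*\}\le\sum_{i,j}p_{ij}^2\le CL^2d^2=n^{o(1)}. \tag{12}
$$

### C.2 A Favorable Histogram for Each Probe

Fix $i\in\mathcal N_k\cap\mathcal P$. Let $\mathcal I=\{i\}\cup(\mathcal P\setminus\mathcal N_k)$ and $c_j=\gamma_{\phi(j)}\log n$. We verify (7) with $\Delta=(\Gamma_k-o(1))\log n$.

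Let $\alpha$ be a probability vector on $\mathcal I$, and denote the sum over $\Omega$ in (7) by $\Sigma$. Always $\Sigma\ge0$. If $b=0$ this suffices, since then $\Gamma_k=2\gamma_k-1$. So suppose $b>0$.

Clipping at $L$ lowers the mean of a weight $A_{jj'}$ by at most $\mathbb EA_{jj'}^2/L$. Rounding raises its second moment by at most $M_{jj'}/L$, because the weights are nonnegative. The terms $J_a$ contribute $O(JL^4)=o(d)$ to the sums below. By (4) and (5), every probe $j$ therefore satisfies

$$
\sum_zz\Lambda_j(a,z)=d\big(\tau_ju_{\phi(j)a}+o(1)\big),\qquad\sum_zz^2\Lambda_j(a,z)\le\kappa d\big(\tau_ju_{\phi(j)a}+o(1)\big).
$$

Applying Lemma A.3 for each $a$ gives

$$
\Sigma\ge\frac d\kappa\Big[\sum_{a\le K_0}g_\alpha\big(\tau_iu_{ka};(\tau_ju_{\phi(j)a})_{j\in\mathcal I}\big)-o(1)\Big].
$$

Now merge the indices within each community. Put

$$
\bar\alpha_l=\sum_{j\in\mathcal I\cap\mathcal N_l}\alpha_j,\qquad t_k=\tau_i,\qquad t_l=\prod_{j\in\mathcal I\cap\mathcal N_l}\tau_j^{\alpha_j/\bar\alpha_l}\quad(l\ne k),
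$$

choosing $t_l\in I_l$ arbitrarily if $\bar\alpha_l=0$. Each $t_l$ lies in the interval $I_l$. Merging preserves the geometric mean in $g_\alpha$ and does not increase the arithmetic mean. Hence

$$
\Sigma\ge\frac d\kappa\big(G_k(\bar\alpha,t)-o(1)\big)_+ .
$$

Since $G_k$ is bounded, for every finite $b'\le b$ the left side of (7) is at least

$$
\Big(2\gamma_k-\sum_l\bar\alpha_l\gamma_l+b'G_k(\bar\alpha,t)-o(1)\Big)\log n .
$$

Take $b'=b$ if $b$ is finite, and let $b'\to\infty$ otherwise. By (2), this proves (7) with the stated $\Delta$.

We have $|\Omega|\log R=O(L^3)=o(\log n)$. Lemma A.4 thus provides an integer vector $x_i\in[0,R^2]^\Omega$ with

$$
\big(n^{\gamma_k}P_i(x_i)\big)^2\ge n^{\Gamma_k-o(1)}\,n^{\gamma_{\phi(j)}}P_j(x_i)\qquad\text{for }j=i\text{ and all }j\in\mathcal P\setminus\mathcal N_k. \tag{13}
$$

### C.3 Proof of Lemma A.5

There are at most $(1+R^2)^{|\Omega|}=n^{o(1)}$ possible vectors $x_i$. By (3), some vector $x$ equals $x_i$ for all $i$ in a set $\mathcal W\subset\mathcal N_k\cap\mathcal P$ of size at least $n^{\gamma_k-o(1)}$. Both $x$ and $\mathcal W$ are determined by the variables on which we have conditioned.

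Put $\mu=n^{\gamma_k}\min_{i\in\mathcal W}P_i(x)$, and apply (13) to a minimizing $i$. The case $j=i$ and the sum over the other $j$ give

$$
\mu\ge n^{\Gamma_k-o(1)},\qquad\sum_{j\in\mathcal P\setminus\mathcal N_k}P_j(x)\le\mu^2n^{-\Gamma_k+o(1)}.
$$

We also have $\sum_{i\in\mathcal W}P_i(x)\ge\mu\,n^{-o(1)}\to\infty$.

Let $N_1$ and $N_0$ count the probes with $\widetilde X_i=x$ inside and outside $\mathcal N_k$, respectively. For the corresponding counts of the $X_i^*$, apply Chebyshev's inequality to the first and Markov's inequality to the second. By (12), the coupling changes each count by at most $n^{o(1)}$ whp, which is negligible because $\Gamma_k>0$. Hence, whp,

$$
N_1\ge\mu\,n^{-o(1)},\qquad N_0\le\mu^2n^{-\Gamma_k+o(1)}.
$$

The set $\{i\in\mathcal P:\widetilde X_i=x\}$ is a union of cells. The Cauchy–Schwarz inequality over these cells gives

$$
H_k\ge\frac{N_1^2}{N_1+N_0}\ge\frac12\min\Big\{N_1,\frac{N_1^2}{N_0}\Big\}\ge n^{\Gamma_k-o(1)}. \qquad ∎
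$$
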